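\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsthm,amsfonts}
\usepackage{mathtools}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\given}{\mathbin{\mid}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\indic}[1]{\mathbf{1}(#1)}
\newcommand{\type}{\textup{type}}

\title{A short proof of the asymptotics of Kaplan--Meier-based inverse
probability of censoring weighted regression methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

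\begin{document}

\maketitle

\begin{abstract}
A theorem of Overgaard gives the influence functions of three regression
methods for a right-censored outcome: weighting of individuals, weighting of
outcomes, and jack-knife pseudo-observations, all based on stratified
Kaplan--Meier weights. The original proof uses second order functional
derivatives, $p$-variation norms, and $V$-statistics. This paper gives a
proof without these tools. A telescoping sum shows that a pseudo-observation
is exactly an augmented weighted outcome in which every risk set has been
reduced by one. A single second moment bound then handles all three methods
and also supplies the consistency results needed along the way. Ties and
discontinuous distributions are allowed, and the outcome no longer has to be
bounded or of bounded $p$-variation. The asymptotic variances and the limit of
the sandwich variance estimator are recovered as well.
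\end{abstract}

\section{Introduction}

Risks and restricted mean survival times at a fixed time point are often
related to covariates through a regression model. Right censoring hides the
outcome of some individuals, and a common remedy is to compensate with weights
built from a Kaplan--Meier estimate of the censoring distribution.

The weights can be used in at least three ways. They can multiply each
individual's term of the estimating equation, as in \cite{RR1992}. They can
multiply the outcome alone, as in \cite{SZG2008}. Or they can define an
estimate of the marginal mean whose jack-knife pseudo-observations then serve
as outcomes, as in \cite{AKR2003}. The paper by \cite{BHS2023} compares the
first two options for logistic regression. The paper by \cite{Overgaard2024}
treats all three, and its main theorem shows that their influence functions
share one form.

The difficult case is that of pseudo-observations. Each of them depends on the
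whole sample, and this dependence contributes to the limit distribution. The
established treatment, developed by \cite{GGS2009}, \cite{JM2016}, and
\cite{OPP2017,OPP2019}, is by a second order von Mises expansion. In this
tradition, \cite{Overgaard2024} differentiates the weighted estimator twice in
a $p$-variation norm, imports a uniform approximation of the
pseudo-observations from \cite{OPP2017}, projects the resulting $V$-statistic,
and simplifies the projection under independent censoring.

Several papers point to a link between pseudo-observations and augmented
weighting. Approximations that avoid leaving observations out are studied by
\cite{Bouaziz2021} and \cite{PAO2023}, and \cite{Sandqvist2026} identifies the
infinitesimal jack-knife version with the doubly robust transformation of
\cite{RvdL2007}. In \cite{SH2026}, an augmented estimating equation is noted
to have the same asymptotics as the pseudo-observation method, with reference
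to the theory above for the latter. Closest to the present argument is
\cite{Mao2026}, where the Aalen--Johansen estimator is written exactly as an
augmented weighted estimator for an arbitrary working censoring distribution.
That paper inserts the true censoring distribution and linearizes the marginal
estimator by a Donsker class argument.

In this paper, the theorem of \cite{Overgaard2024} is proved from two facts.
The first is algebraic. If the leave-one-out Kaplan--Meier estimate is used as
the working distribution in an identity of the kind just described, then the
augmentation terms of all but one individual cancel, and an exact formula for
the pseudo-observation remains. The second fact is a second moment bound for
weighted sums of integrals with respect to the censoring residuals. It allows
the integrand to depend in any way on the observed exit times and types, which
is what the exact formula calls for.

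Section~\ref{sec:setting} contains the setting and the results.
Section~\ref{sec:example} illustrates the exact formula in a small example,
and section~\ref{sec:discussion} discusses the scope of the proof and the
origin of its ingredients. The lemmas and the proofs of the theorems are in
appendix~\ref{sec:appendix}.

\section{Weighted regression with a right-censored outcome}
\label{sec:setting}

Let $T>0$ be an event time, $D\in\{1,\dots,d\}$ an event type, $X$ a covariate
vector, and $C>0$ a censoring time. For a fixed $t>0$, write $\tau=T\wedge t$
and consider the outcome $Y=y(\tau,D\indic{T\le t})$, where $y$ is measurable.
The data are $n$ independent copies of $(\tilde T,\tilde D,X)$, where
$\tilde T=T\wedge C$ and $\tilde D=D\indic{T\le C}$, so that $Y$ is known when
$C\ge\tau$. Without censoring, a model $\mu(\beta;X)$, $\beta\in\R^p$, for
$\E(Y\given X)$ would be fitted using the estimating function
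\[
u(\beta)=A(\beta;X)(Y-\mu(\beta;X))
\]
for a chosen $\R^p$-valued function $A$.

Let $Z$ be a categorization of $X$, by which is meant a function of $X$ with
finitely many values, each of positive probability. Put
$S(s\given z)=\P(T>s\given Z=z)$ and $G(s\given z)=\P(C>s\given Z=z)$, and let
$\Lambda(\dd s\given z)=-G(\dd s\given z)/G(s-\given z)$ be the censoring
hazard. These functions may have jumps. With events preceding censorings at
ties, the Kaplan--Meier estimate of $G$ and the weights are
\begin{align*}
\hat G(s\given z)&=\prod_{v\le s}\Big(1-
\frac{\#\{j: Z_j=z,\ T_j>v,\ C_j=v\}}{\#\{j: Z_j=z,\ T_j>v,\ C_j\ge v\}}\Big),\\
\hat W_i&=\frac{\indic{C_i\ge\tau_i}}{\hat G(\tau_i-\given Z_i)},
\end{align*}
where $0/0=0$. If $\hat W_j^{(i)}$ denotes the weight computed without
observation $i$, the jack-knife pseudo-observations of
$n^{-1}\sum_j\hat W_jY_j$ are
\begin{equation}\label{eq:pseudo}
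\hat\theta_i=\sum_{j}\hat W_jY_j-\sum_{j\ne i}\hat W_j^{(i)}Y_j .
\end{equation}
The three approaches solve $U_{n,\type}(\beta)=0$, where
\begin{align*}
U_{n,\textit{ind}}(\beta)&=\sum_i A(\beta;X_i)\hat W_i(Y_i-\mu(\beta;X_i)),\\
U_{n,\textit{out}}(\beta)&=\sum_i A(\beta;X_i)(\hat W_iY_i-\mu(\beta;X_i)),\\
U_{n,\textit{pse}}(\beta)&=\sum_i A(\beta;X_i)(\hat\theta_i-\mu(\beta;X_i)).
\end{align*}
Below, $\partial$ denotes the derivative with respect to $\beta\T$.

\begin{assumption}\label{ass:indep}
Given $Z$, the censoring time $C$ is independent of $(T,D,X)$.
\end{assumption}

\begin{assumption}\label{ass:pos}
For every $z$, $G(t-\given z)>0$.
\end{assumption}

\begin{assumption}[Regularity conditions]\label{ass:reg}
For every $z$, $S(t-\given z)>0$. Further, $\E|Y|<\infty$, and $\beta_0$ is
such that
\begin{enumerate}[label=(\alph*)]
\item $(1+|Y|)A(\beta_0;X)$ and $A(\beta_0;X)\mu(\beta_0;X)$ are square
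integrable;
\item on a ball around $\beta_0$, the functions $A$ and $A\mu$ are almost
surely continuously differentiable in $\beta$, and
$(1+|Y|)\|\partial A\|+\|\partial(A\mu)\|\le L$ for an integrable random
variable $L$;
\item $\E u(\beta_0)=0$, and $J=\E\partial u(\beta_0)$ is invertible.
\end{enumerate}
\end{assumption}

\begin{observation}
These assumptions cover the setting of \cite{Overgaard2024}.
\begin{enumerate}[label=(\alph*)]
\item The regularity conditions of that paper require
$\P(\tilde T>t\given Z)>0$, a bounded $Y$, second moments of $A$ and $A\mu$,
integrable first derivatives and locally dominated second derivatives of
these two functions, and invertibility of $J$. The mean value theorem then
provides $L$. The further requirement made there that $y$ has bounded
$p$-variation is not used here.
\item If the model $\E(Y\given X)=\mu(\beta_0;X)$ holds, then
$\E u(\beta_0)=0$ and $J=-\E(A(\beta_0;X)\partial\mu(\beta_0;X))$.
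Assumption~\ref{ass:reg} also allows $\beta_0$ to be the best fit of a
misspecified model.
\end{enumerate}
\end{observation}

Put $B(X)=J^{-1}A(\beta_0;X)$, and let $\dot\beta=-B(X)(Y-\mu(\beta_0;X))$,
which is the influence function in the absence of censoring. Let
$M(s\given Z)=\indic{C\le s}-\int_0^s\indic{C\ge v}\Lambda(\dd v\given Z)$.
The following is Theorem~1 of \cite{Overgaard2024}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:indep}--\ref{ass:reg} hold. For each type, there
are estimates $\hat\beta_n$ that solve $U_{n,\type}(\beta)=0$ with probability
tending to one and converge to $\beta_0$ in probability. Any such estimates
satisfy
\[
\sqrt n(\hat\beta_n-\beta_0)
=\frac1{\sqrt n}\sum_{i=1}^n\dot\beta_{\type,i}+o_{\P}(1)
\]
and are asymptotically normal, the influence function being
\begin{equation}\label{eq:influence}
\dot\beta_{\type}=\dot\beta+\int_0^{t-}
\big(\phi_{\type}(s)-\nu_{\type}(s\given Z)\big)
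\frac{\indic{T>s}}{G(s\given Z)}M(\dd s\given Z).
\end{equation}
Here $\nu_{\type}(s\given Z)=\E(\phi_{\type}(s)\given T>s,Z)$ and
\begin{align*}
\phi_{\textit{ind}}(s)&=B(X)(Y-\mu(\beta_0;X)),\\
\phi_{\textit{out}}(s)&=B(X)Y,\\
\phi_{\textit{pse}}(s)&=B(X)(Y-\E(Y\given T>s,Z)).
\end{align*}
\end{theorem}

The proof is given in the appendix. For completeness, the two results on
variances from the same paper are derived too. Write $\Sigma=\Var(\dot\beta)$
and $a^{\otimes2}=aa\T$.

\begin{corollary}\label{cor:variance}
The asymptotic variance in Theorem~\ref{thm:main} is
\[
\Sigma_{\type}=\Sigma+\E\int_0^{t-}\Var(\phi_{\type}(s)\given T>s,Z)
\frac{S(s\given Z)}{G(s\given Z)}\Lambda(\dd s\given Z).
\]
\end{corollary}

\begin{proof}
Let $k(s)$ be a function of $s$ and $(T,D,X)$ with $\sup_{s<t}\|k(s)\|$ square
integrable. Given $(T,D,X)$, the process $M$ is a mean zero martingale with
predictable variation $\int\indic{C\ge s}(1-\Delta\Lambda)\dd\Lambda$. Since
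$G(s-)(1-\Delta\Lambda(s))=G(s)$, it follows that
\begin{equation}\label{eq:secondmoment}
\E\Big(\dot\beta+\int_0^{t-}k\,\frac{\indic{T>s}}{G}\,\dd M\Big)^{\otimes2}
=\Sigma+\E\int_0^{t-}k^{\otimes2}\,\frac{\indic{T>s}}{G}\,\dd\Lambda .
\end{equation}
Take $k=\phi_{\type}-\nu_{\type}$ and condition on $Z$.
\end{proof}

With $u_{n,i}$ denoting the $i$th term of $U_n=U_{n,\type}$, the sandwich
variance estimator is
$n(\partial U_n)^{-1}\sum_iu_{n,i}^{\otimes2}\,((\partial U_n)\T)^{-1}$,
evaluated at $\hat\beta_n$.

\begin{theorem}\label{thm:sandwich}
Under Assumptions~\ref{ass:indep}--\ref{ass:reg}, the sandwich variance
estimator has the limit in probability
\[
\Sigma'_{\type}=\Sigma_{\type}+\E\int_0^{t-}\nu_{\type}(s\given Z)^{\otimes2}
\frac{S(s\given Z)}{G(s\given Z)}\Lambda(\dd s\given Z).
\]
Hence $\Sigma'_{\type}\ge\Sigma_{\type}$, and the two agree exactly when
$\nu_{\type}(\cdot\given z)$ vanishes $\Lambda(\cdot\given z)$-almost
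everywhere on $[0,t)$ for every $z$.
\end{theorem}

This theorem is also proved in the appendix.

\section{An example with a single censoring time}
\label{sec:example}

Suppose there is one stratum and that censoring before $t$ occurs only at time
$c$. Let $r$ individuals have $T_i>c$, let $q\ge2$ of them escape censoring at
$c$, and let $\bar Y$ be the average outcome of these $q$ individuals. Then
$\hat G(c)=q/r$ and
\[
\sum_j\hat W_jY_j=\sum_{j:T_j\le c}Y_j+r\bar Y .
\]
Deleting observation $i$ from this expression shows that $\hat\theta_i=Y_i$ if
$T_i\le c$ and that otherwise
\[
\hat\theta_i=\bar Y+\frac{\indic{C_i>c}}{(q-1)/(r-1)}\,(Y_i-\bar Y).
\]
So the jack-knife applies a weight to the deviation of $Y_i$ from an estimate
of $\E(Y\given T>c)$, which explains the form of $\phi_{\textit{pse}}$. The
only trace of leaving an observation out is that $q/r$ has become
$(q-1)/(r-1)$. This change is of order $1/n$ and is the same for every $i$.
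Lemma~\ref{lem:exact} shows that the general case has the same structure.

\section{Discussion}
\label{sec:discussion}

The main saving in the proof is that the pseudo-observations are computed
rather than approximated. Lemma~\ref{lem:exact} takes the place of the second
order influence function and of the $p$-variation theory that justifies its
use. Lemma~\ref{lem:bound} takes the place of the uniform expansion of
$1/\hat G$ and of the $V$-statistic projection, and it produces
\eqref{eq:influence} directly in its final form. No asymptotic result on the
Kaplan--Meier estimator is quoted. Beyond elementary probability and calculus,
only the standard moment formulas \eqref{eq:martingale} for counting process
martingales are used.

Several ingredients are known. The representation \eqref{eq:weight} of a weight
is due to \cite{RR1992}, and its use with a filtration that contains the
uncensored data is familiar from, for instance, \cite{BT2000}.
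Equation~\eqref{eq:mass} is the weighted form of the Kaplan--Meier estimator
\citep{SD2001}. The telescoping sum in Lemma~\ref{lem:exact} is the Duhamel
equation for step functions \citep[Section~II.6]{ABGK1993}, and the identity
it yields is a version, for ties and a general outcome, of the competing risks
case of Theorem~1 of \cite{Mao2026}. Explicit leave-one-out calculations for
Kaplan--Meier integrals were made by \cite{SW1994} and \cite{Stute1996} in
order to study jack-knife estimates of bias and variance. The contribution
here is the form \eqref{eq:exact} of the pseudo-observations and its
combination with Lemma~\ref{lem:bound}.

Two by-products may be mentioned. \cite{Overgaard2024} suggests that the
restrictions placed there on the outcome are not essential, and
Assumption~\ref{ass:reg} confirms this. Also, \eqref{eq:exact} gives all exact
pseudo-observations from one sorting of the data followed by running sums and
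products, provided each stratum has two individuals followed until $t$.

Lemma~\ref{lem:bound} relies on Assumption~\ref{ass:indep}. The functional
approach also describes the estimates when that assumption fails, as in the
bias approximation in the appendix of \cite{Overgaard2024}. That question lies
outside Theorem~\ref{thm:main} and is not addressed here.

\appendix

\section{Technical results and proofs}
\label{sec:appendix}

Up to the proof of Theorem~\ref{thm:main}, there is a single stratum and $Z$
is dropped from the notation. The time $s$ ranges over $[0,t)$, as do
unmarked integrals and the supremum norm $\|\cdot\|_\infty$. Let
\[
N_i(s)=\indic{C_i\le s,\ C_i<T_i},\qquad R_i(s)=\indic{T_i>s,\ C_i\ge s},
\]
let $N$ and $R$ be their sums over $i$, and let
$H(s)=R(s)-\Delta N(s)=\#\{i:\tilde T_i>s\}$.

For any survival function $K$ with $K(0)=1$ and $K(t-)>0$, with hazard
$\dd\Lambda^K=-\dd K/K(s-)$, put
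\[
W_i^K=\frac{\indic{C_i\ge\tau_i}}{K(\tau_i-)},\qquad
\dd M_i^K=\dd N_i-R_i\,\dd\Lambda^K .
\]
Since $\dd(1/K)=\dd\Lambda^K/K$, the product rule gives
\begin{equation}\label{eq:product}
\frac{\dd M_i^K(s)}{K(s)}
=-\indic{T_i>s}\,\dd\Big(\frac{\indic{C_i>s}}{K(s)}\Big),
\end{equation}
and integration gives
\begin{equation}\label{eq:weight}
W_i^K=1-\int\frac{\dd M_i^K}{K}.
\end{equation}
For a function $g$ of time, define the augmented weighted outcome
\begin{equation}\label{eq:augmented}
\theta_i(K,g)=W_i^KY_i+\int g\,\frac{\dd M_i^K}{K}
=Y_i-\int(Y_i-g)\frac{\dd M_i^K}{K}.
\end{equation}
Three choices of $K$ recur, namely $G$,
\[
\hat G(s)=\prod_{v\le s}\Big(1-\frac{\Delta N(v)}{R(v)}\Big),
\quad\text{and}\quad
\check G(s)=\prod_{v\le s}\Big(1-\frac{\Delta N(v)}{R(v)-1}\Big).
\]
The corresponding $M_i^K$ are written $M_i$, $\hat M_i$, and $\check M_i$, and
similarly for hazards and weights. Note that $\dd\hat\Lambda=\dd N/R$, so
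$\sum_i\hat M_i=0$. Finally, let
\[
m(s)=\E(Y\given T>s),\qquad
\hat m(s)=\frac{\sum_j\hat W_jY_j\indic{T_j>s}}{\sum_j\hat W_j\indic{T_j>s}} .
\]
The functions $\hat G$, $\check G$, and $\hat m$ are determined by the exit
data $\mathcal O=(\tilde T_i,\tilde D_i)_{i\le n}$.

Because $H(t-)/n\to S(t-)G(t-)>0$, the event $H(t-)\ge2$ has probability
tending to one. On this event, $\hat G$, $\check G$, and all leave-one-out
estimates $\hat G^{(i)}$ are positive at $t-$. Off this event, $1/\hat G$,
$1/\check G$, and $\hat m$ may be set to zero without affecting any
statement in probability.

\begin{lemma}\label{lem:exact}
If $H(t-)\ge2$, then
\begin{equation}\label{eq:mass}
\sum_j\hat W_j\indic{T_j>s}=\frac{H(s)}{\hat G(s)}=\frac{R(s)}{\hat G(s-)}
\end{equation}
and, for every $i$,
\begin{equation}\label{eq:exact}
\hat\theta_i=\theta_i(\check G,\hat m)
=Y_i-\int(Y_i-\hat m)\frac{\dd\check M_i}{\check G}.
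\end{equation}
\end{lemma}

\begin{proof}
Integrate \eqref{eq:product} with $K=\hat G$ over $(s,t)$ and sum over
individuals. The left side is zero, which gives the first equality in
\eqref{eq:mass}. The second holds because $\hat G(s)/\hat G(s-)=H(s)/R(s)$.

Now take $K=\hat G^{(i)}$. Then $\sum_{l\ne i}M_l^K=0$, and therefore
$R\,\dd(\hat\Lambda-\Lambda^K)=\sum_l\dd M_l^K=\dd M_i^K$. The step function
$\hat G/K$ starts at 1 and has jumps
\[
-\frac{\hat G(s-)}{K(s)}\big(\Delta\hat\Lambda(s)-\Delta\Lambda^K(s)\big)
=-\frac{\hat G(s-)}{R(s)}\frac{\Delta M_i^K(s)}{K(s)} .
\]
Summing the jumps before $\tau_j$ gives, for every $j$ including $j=i$,
\[
\hat W_j-W_j^K=\hat W_j\Big(1-\frac{\hat G(\tau_j-)}{K(\tau_j-)}\Big)
=\int\hat W_j\indic{T_j>s}\frac{\hat G(s-)}{R(s)}\frac{\dd M_i^K(s)}{K(s)} .
\]
Multiply by $Y_j$ and sum over $j$. By \eqref{eq:pseudo}, the left side
becomes $\hat\theta_i-W_i^KY_i$. By \eqref{eq:mass}, the right side becomes
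$\int\hat m\,\dd M_i^K/K$. Thus $\hat\theta_i=\theta_i(K,\hat m)$.

By \eqref{eq:product} and \eqref{eq:augmented}, $\theta_i(K,\hat m)$ involves
$K(s)$ only for $s<\tilde T_i$. At such times, deleting observation $i$ lowers
$R$ by one and leaves $N$ unchanged, so $K(s)=\check G(s)$.
\end{proof}

The next lemma uses the filtration in which all $(T_i,D_i,X_i)$ are known from
the start and the indicators $\indic{C_i\le s}$ are revealed at time $s$.
Under Assumption~\ref{ass:indep}, the $R_i$ are predictable and the $M_i$ are
orthogonal martingales with predictable variations
$\int R_i(1-\Delta\Lambda)\dd\Lambda$; see \citet[Chapters~1 and~2]{FH1991}.
In particular, if $k$ is predictable and $\E\int k^2R\,\dd\Lambda<\infty$,
then
\begin{equation}\label{eq:martingale}
\E\Big(\int k\,(\dd N-R\,\dd\Lambda)\Big)^2\le\E\int k^2R\,\dd\Lambda
=\E\int k^2\,\dd N .
\end{equation}
For a real function $f$ of $(T,D,X)$, write $f_i=f(T_i,D_i,X_i)$ and
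$\nu_f(s)=\E(f\given T>s)$.

\begin{lemma}\label{lem:bound}
Let $\E f^2<\infty$. Let $h$ and $\hat h$ be bounded right-continuous
functions of time, where $h$ is fixed and $\hat h$ is determined by
$\mathcal O$. Then
\[
\sum_if_i\int\hat h\,\dd\hat M_i=\sum_i\int h\,(f_i-\nu_f)\,\dd M_i
+O_{\P}\big(1+\sqrt n\,\|\hat h-h\|_\infty\big).
\]
\end{lemma}

\begin{proof}
Put $e_i(s)=f_i-\nu_f(s)$ and $\bar e=\sum_iR_ie_i/R$. Given $T_i>s$, the
variable $e_i(s)$ has mean zero and variance at most $\sigma^2=\E f^2/S(t-)$.
Since $\sum_i\hat M_i=0$, the left side equals
\[
\sum_i\int\hat he_i\,\dd\hat M_i
=\sum_i\int\hat he_i\,\dd N_i-\int\hat h\bar e\,\dd N .
\]
The sum on the right side equals
$\sum_i\int he_i\,\dd N_i-\int h\bar eR\,\dd\Lambda$. The difference is
therefore
\begin{equation}\label{eq:three}
\sum_i\int(\hat h-h)e_i\,\dd N_i-\int(\hat h-h)\bar e\,\dd N
-\int h\bar e\,(\dd N-R\,\dd\Lambda).
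\end{equation}

For the first term, condition on $\mathcal O$. This fixes $\hat h$ and the
$N_i$ and leaves the individuals independent. By Assumption~\ref{ass:indep},
an individual censored at $s$ has $(T_i,D_i,X_i)$ distributed as $(T,D,X)$
given $T>s$. The summands thus have conditional mean zero, and the conditional
second moment of their sum is at most $n\sigma^2\|\hat h-h\|_\infty^2$.

For the other terms, fix $s$ and condition on $R_1(s),\dots,R_n(s)$. The
individuals with $R_i(s)=1$ are independent and, again by
Assumption~\ref{ass:indep}, distributed as $(T,D,X)$ given $T>s$. Hence
$\E(\bar e(s)^2R(s))\le\sigma^2$, and
\[
\E\int\bar e^2R\,\dd\Lambda\le\sigma^2\Lambda(t-)\le\sigma^2/G(t-).
\]
As $\bar e$ is predictable, \eqref{eq:martingale} shows that the third term of
\eqref{eq:three} and $\int\bar e^2\,\dd N$ are both $O_{\P}(1)$. By the
Cauchy--Schwarz inequality, the second term is at most
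$\|\hat h-h\|_\infty(n\int\bar e^2\,\dd N)^{1/2}$ in absolute value.
\end{proof}

A first application of Lemma~\ref{lem:bound}, with $h=0$, gives consistency.

\begin{lemma}\label{lem:consistency}
If $\E|f|<\infty$, then $n^{-1}\sum_i\hat W_if_i\to\E f$ in probability.
Moreover, $\|\hat G-G\|_\infty$, $\|\check G-G\|_\infty$, and
$\|\hat m-m\|_\infty$ are $o_{\P}(1)$, and $\check\Lambda-\hat\Lambda$ has
total variation $O_{\P}(1/n)$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:mass} is non-increasing and equals $n$ at $s=0$, so
$\|1/\hat G\|_\infty\le n/H(t-)=O_{\P}(1)$. By \eqref{eq:weight},
\begin{equation}\label{eq:weightedsum}
\sum_i\hat W_if_i=\sum_if_i-\sum_if_i\int\frac{\dd\hat M_i}{\hat G}.
\end{equation}
For bounded $f$, Lemma~\ref{lem:bound} with $\hat h=1/\hat G$ and $h=0$ shows
that the last sum is $O_{\P}(\sqrt n)$. This proves the first claim for bounded
$f$. Truncation extends it to integrable $f$ because
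$\max_i\hat W_i=O_{\P}(1)$.

For $f=1$, $Y^+$, or $Y^-$, apply the first claim to $f\indic{T>s}$ and
$f\indic{T\ge s}$. The monotone function
$s\mapsto n^{-1}\sum_i\hat W_if_i\indic{T_i>s}$ thus converges pointwise to
$\E(f\indic{T>s})$, along with its left limits. It therefore converges
uniformly, by the finite grid argument in the proof of the Glivenko--Cantelli
theorem. Likewise, $H/n\to SG$ uniformly. Since $S(t-)>0$, taking ratios gives
$\hat m\to m$ and, by \eqref{eq:mass}, $\hat G\to G$ uniformly in probability.

Finally, the total variation of $\check\Lambda-\hat\Lambda$ is
\[
\int\frac{\dd N}{R(R-1)}\le\frac{n}{(H(t-)-1)^2}=O_{\P}(1/n).
\]
It bounds $\|\check G-\hat G\|_\infty$, since
$|\prod a_l-\prod b_l|\le\sum|a_l-b_l|$ for factors in $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{One stratum.}
If $\E f^2<\infty$, apply Lemma~\ref{lem:bound} to \eqref{eq:weightedsum} once
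more, now with $h=1/G$. By Lemma~\ref{lem:consistency},
\begin{equation}\label{eq:expW}
\sum_i\hat W_if_i=\sum_i\Big(f_i-\int(f_i-\nu_f)\frac{\dd M_i}{G}\Big)
+o_{\P}(\sqrt n).
\end{equation}
If $(1+|Y|)f$ is square integrable, then \eqref{eq:exact} gives
\[
\sum_i\hat\theta_if_i=\sum_if_iY_i
-\sum_if_iY_i\int\frac{1}{\check G}\,\dd\hat M_i
+\sum_if_i\int\frac{\hat m}{\check G}\,\dd\hat M_i+O_{\P}(1),
\]
since, by Lemma~\ref{lem:consistency}, replacing $\check M_i$ by $\hat M_i$
costs $O_{\P}(1/n)\sum_i(1+|Y_i|)|f_i|$. Lemma~\ref{lem:bound} applies to the
last two sums, with $h=1/G$ and $h=m/G$, and yields
\begin{equation}\label{eq:expP}
\begin{aligned}
\sum_i\hat\theta_if_i
&=\sum_i\Big(f_iY_i-\int\big(f_i(Y_i-m)-(\nu_{fY}-m\nu_f)\big)
\frac{\dd M_i}{G}\Big)\\
&\quad+o_{\P}(\sqrt n).
\end{aligned}
\end{equation}
Here $\nu_{fY}(s)-m(s)\nu_f(s)=\E(f\cdot(Y-m(s))\given T>s)$.

By \eqref{eq:product}, the measure $\dd M_i^K/K$ has total variation at most
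$2/K(t-)$. So the martingale integrals in \eqref{eq:expW} and \eqref{eq:expP}
are square integrable with mean zero, and, by \eqref{eq:exact},
\begin{equation}\label{eq:envelope}
\max_i\hat W_i=O_{\P}(1),\qquad
\max_i\frac{|\hat\theta_i|}{1+|Y_i|}=O_{\P}(1).
\end{equation}
It follows that $n^{-1}\sum_i\hat\theta_if_i\to\E(fY)$ in probability whenever
$(1+|Y|)f$ is integrable: use \eqref{eq:expP} for
$f\indic{(1+|Y|)|f|\le c}$, use \eqref{eq:envelope} for the rest of $f$, and
let $c\to\infty$.

\emph{Several strata.}
Terms from other strata cancel in \eqref{eq:pseudo}, so both $\hat W_i$ and
$\hat\theta_i$ are computed within the stratum of observation $i$. Given
$Z_1,Z_2,\dots$, each stratum is an independent and identically distributed
sample whose size tends to infinity almost surely. The statements above
therefore hold in each of the finitely many strata and can be added, with $G$,
$\Lambda$, $m$, and $\nu_f$ taken conditionally on $Z$.

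Coordinate by coordinate, use \eqref{eq:expW} with $f=B(X)(Y-\mu(\beta_0;X))$
for type \textit{ind}, \eqref{eq:expW} with $f=B(X)Y$ for type \textit{out},
and \eqref{eq:expP} with $f=B(X)$ for type \textit{pse}. In the last two
cases, subtract $\sum_iB(X_i)\mu(\beta_0;X_i)$ from both sides. Since $\dd M_i$
is $\indic{T>s}M(\dd s\given Z)$ for individual $i$, the result in every case
is
\begin{equation}\label{eq:score}
-J^{-1}U_n(\beta_0)=\sum_i\dot\beta_{\type,i}+o_{\P}(\sqrt n)
=O_{\P}(\sqrt n).
\end{equation}

\emph{Solving the equation.}
Write $u_{n,i}=a_iA(\beta;X_i)-b_i(A\mu)(\beta;X_i)$, where $(a_i,b_i)$ is
$(\hat W_iY_i,\hat W_i)$, $(\hat W_iY_i,1)$, or $(\hat\theta_i,1)$. The laws of
large numbers just obtained for $\hat W_i$ and $\hat\theta_i$ give
$n^{-1}\partial U_n(\beta_0)\to\E(Y\partial A-\partial(A\mu))=J$ in
probability. By \eqref{eq:envelope}, the oscillation of $n^{-1}\partial U_n$
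over $\|\beta-\beta_0\|\le\delta$ is at most
$O_{\P}(1)\,n^{-1}\sum_i\omega_i(\delta)$, where $\omega(\delta)$ is the sum of
the oscillations of $(1+|Y|)\partial A$ and $\partial(A\mu)$ over that ball.
Dominated convergence gives $\E\omega(\delta)\to0$ as $\delta\to0$. Thus, for
any $\delta_n\to0$,
\begin{equation}\label{eq:derivative}
\sup_{\|\beta-\beta_0\|\le\delta_n}\|n^{-1}\partial U_n(\beta)-J\|=o_{\P}(1).
\end{equation}
By \eqref{eq:score} and \eqref{eq:derivative}, with probability tending to
one, the map $\beta\mapsto\beta-J^{-1}U_n(\beta)/n$ is $\frac12$-Lipschitz on
the closed ball of radius $n^{-1/4}$ around $\beta_0$ and moves $\beta_0$ by
less than half that radius. It is then a contraction of the ball, and its
fixed point is a consistent solution. For any consistent solution,
integrating $\partial U_n$ along the segment from $\beta_0$ to $\hat\beta_n$
and using \eqref{eq:derivative} gives
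\[
0=n^{-1}U_n(\beta_0)+(J+o_{\P}(1))(\hat\beta_n-\beta_0).
\]
With \eqref{eq:score}, this is the stated expansion, and the central limit
theorem gives asymptotic normality.
\end{proof}

Let $u_i^*$ be $u_{n,i}(\beta_0)$ with $W_i$ and $\theta_i(G,m)$ in place of
$\hat W_i$ and $\hat\theta_i$. By \eqref{eq:weight} and \eqref{eq:augmented},
\begin{equation}\label{eq:ustar}
-J^{-1}u_i^*=\dot\beta_i+\int\phi_{\type,i}\,\frac{\dd M_i}{G}.
\end{equation}
Hence $\dot\beta_{\type,i}=-J^{-1}u_i^*-\int\nu_{\type}\,\dd M_i/G$, which
shows that \eqref{eq:influence} is a function of the observed
$(\tilde T,\tilde D,X)$ alone.

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
By \eqref{eq:exact} and \eqref{eq:product}, within a stratum,
\begin{align*}
\hat\theta_i-\theta_i(G,m)
&=(\check W_i-W_i)Y_i+\int(\hat m-m)\frac{\dd\check M_i}{\check G}\\
&\quad-\int_{(0,\tau_i)}m\,
\dd\Big(\indic{C_i>s}\Big(\frac1{\check G}-\frac1G\Big)\Big).
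\end{align*}
The function $m(s)=\E(Y\indic{T>s})/S(s)$ has bounded variation, so
integration by parts bounds the last term by a constant times
$\|1/\check G-1/G\|_\infty$. By Lemma~\ref{lem:consistency}, the whole
difference is $o_{\P}(1)(1+|Y_i|)$ and $\hat W_i-W_i=o_{\P}(1)$, both
uniformly in $i$. Consequently,
$n^{-1}\sum_i\|u_{n,i}(\beta_0)-u_i^*\|^2=o_{\P}(1)$.

Next, \eqref{eq:envelope} and Theorem~\ref{thm:main} give
$\|u_{n,i}(\hat\beta_n)-u_{n,i}(\beta_0)\|\le O_{\P}(n^{-1/2})L_i$ uniformly in
$i$. Since $\E L<\infty$ implies $\max_iL_i=o_{\P}(n)$,
\[
\frac1n\sum_i\|u_{n,i}(\hat\beta_n)-u_{n,i}(\beta_0)\|^2
\le O_{\P}(1)\,\frac{\max_iL_i}{n}\cdot\frac1n\sum_iL_i=o_{\P}(1).
\]
It follows that
$n^{-1}\sum_iu_{n,i}(\hat\beta_n)^{\otimes2}\to\E(u_1^*)^{\otimes2}$ in
probability. By \eqref{eq:derivative}, the sandwich estimator then converges to
the second moment of \eqref{eq:ustar}, which is \eqref{eq:secondmoment} with
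$k=\phi_{\type}$. Splitting the conditional second moment of $\phi_{\type}(s)$
into its conditional variance and $\nu_{\type}(s\given Z)^{\otimes2}$ gives
$\Sigma'_{\type}$. The condition for equality follows on taking traces, since
$S/G>0$ on $[0,t)$.
\end{proof}

\end{document}
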